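# Covariance-Shaped Reverse Diffusion Samplers: Removing Constant-Factor Bias in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion Monte Carlo methods for unnormalized densities call an inner sampler for denoising posteriors. On multimodal targets, this sampler may find the modes and still weight them wrongly. We show that such a bias can be removed in polynomial time, without log-concavity, isoperimetry or mixture structure. The inner sampler is a black box that returns no densities or weights. It only has to *cover* each posterior with a Gaussian likelihood up to a constant factor $C$. Our method uses the inner samples to set the covariance of the diffusion noise, which stops their errors from compounding. For a target on $\mathbb R^d$ with radius $R$ and resolution $\rho$, it returns an $\varepsilon$-accurate sample and an unbiased, $\varepsilon$-accurate estimate of the normalization constant at cost $(2dR/(\rho\varepsilon))^{O(C)}$. We also prove that anisotropic noise is necessary. If only the usual isotropic posteriors can be queried, every algorithm needs $\exp(\Omega(d^{1/6}))$ queries, already for $C=10$.

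## 1 Introduction

Many problems in Bayesian statistics and statistical physics ask for samples from a density $\pi=\tilde\pi/Z$, or for the constant $Z$, when only $\tilde\pi$ can be evaluated. If $\pi$ has several modes, restarted local samplers can often reach all of them. They then visit each mode according to its basin of attraction, which may have little to do with its probability. Longer runs do not cure this bias on any practical time scale.

Diffusion Monte Carlo (MC) samplers [2–4] simulate a reverse diffusion and call an inner sampler at each step to estimate the score. Their guarantees require the inner error to be small. Wu, Han, Naesseth and Cunningham [1] proposed to correct the error instead, by using the diffusion as a proposal in sequential Monte Carlo (SMC). Their method, RDSMC, recovers the mode weights in experiments where its proposal merely covers the modes. However, it needs unbiased marginal density estimates, which a generic inner sampler does not supply, and its guarantee gives no bound on the number of particles. This leaves a basic question:

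> If the inner sampler is wrong by a constant factor on every call, can its bias be removed with polynomially many calls?

The difficulty is that errors compound. If coordinates are drawn one at a time from conditionals that are each off by a factor of 2, the result can be off by $2^d$. A single call for the whole target is off by only a factor of 2, but its density is unknown, so it cannot be reweighted directly.

We answer the question positively with a new sampler, *Covariance-Shaped Reverse Diffusion* (CSRD). A covering sampler need not locate the posterior mean, but it does confine that mean to a known ellipsoid. CSRD shapes its noise to this ellipsoid, so that the unknown drift has a bounded cost per unit time. The speed at which the diffusion localizes depends only on the trace of the noise covariance, so a logarithmic amount of time suffices.

Our contributions are the following.

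- We give a training-free diffusion sampler with exact importance weights for an arbitrary black-box inner sampler.
- We prove that polynomially many particles suffice whenever the inner sampler covers up to a constant factor. To our knowledge, this is the first polynomial-time correction of a constant-factor, density-free sampler for general continuous targets.
- We prove that no algorithm achieves this from isotropic posteriors, which are the ones used in [1–4].

## 2 Background

**Denoising posteriors.** Let $\tilde\pi\ge0$ on $\mathbb R^d$, with $Z=\int\tilde\pi\in(0,\infty)$. Observing $X\sim\pi$ through Gaussian noise of precision $\Lambda\succ0$ gives a posterior of the form
$$\pi_{\Lambda,b}(dx)\propto\tilde\pi(x)\exp\!\big(b^\top x-\tfrac12x^\top\Lambda x\big)\,dx .$$
We also allow $(\Lambda,b)=(0,0)$, which gives $\pi$. Standard diffusions use the *isotropic* case $\Lambda=tI$. A general $\Lambda$ is the isotropic case after a linear change of coordinates.

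**Inner samplers.** An inner sampler is a Markov kernel $(\Lambda,b)\mapsto\nu_{\Lambda,b}$. Each call returns one independent draw and nothing else.

**Assumption 1.** There are $0<\rho\le R$, $C\ge1$, $\eta<1/2$ and a Borel set $G\subset B(0,R)$ with $\pi(G)\ge1-\eta$ such that:

- **(a) Resolution.** $\tilde\pi(x)\le4\tilde\pi(x')$ whenever $x\in G$ and $|x'-x|\le\rho$.
- **(b) Coverage.** $\pi_{\Lambda,b}(A\cap G)\le C\,\nu_{\Lambda,b}(A)$ for all $(\Lambda,b)$ and all Borel sets $A$.

The algorithm does not know $G$. Its complement contains the tails of $\pi$ and any mass that the sampler misses altogether.

Condition (a) only fixes a length scale. If $\log\tilde\pi$ is $L$-Lipschitz on $B(0,2R)$, it holds with $\rho=\min(R,1/L)$.

Condition (b) is one-sided, so a fraction $1-1/C$ of the draws may be arbitrary. For example, suppose that each posterior splits into pieces, and that a restarted chain lands in each piece with probability at least $1/C$ and equilibrates there. Then (b) holds whatever the true weights are, and however the pieces vary with $(\Lambda,b)$.

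**Importance sampling.** Given a target law $\mathbb P$ and a proposal law $\mathbb Q$, the number of particles needed is governed by the typical size of $d\mathbb P/d\mathbb Q$ under $\mathbb P$ [5]. We will therefore bound the weight along a trajectory of the target.

## 3 Method

We construct a proposal in §3.1 and an extended target in §3.2, and state the guarantee in §3.3.

**Notation.** Steps are numbered $k=0,\dots,T$ in order of decreasing noise. The step size is $h$, the diffusion state is $y_k$, and the current length scale is $r_k=R(1-h)^{k/2}$. The $M$ inner samples drawn at step $k$ are denoted by $u_k$.

### 3.1 Covariance-shaped proposal

Start from $y_0=0$ and $(\Lambda_0,b_0)=(0,0)$. At step $k$, draw $u_k^{(1)},\dots,u_k^{(M)}$ from $\nu_{\Lambda_k,b_k}$. Clip their displacements from $y_k$ to length $r_k$, and form the regularized second moment:
$$v_k(x)=\frac{x-y_k}{\max(1,|x-y_k|/r_k)},\qquad S_k=\frac1M\sum_{m=1}^M v_k(u_k^{(m)})\,v_k(u_k^{(m)})^\top+\frac{r_k^2}{d}I. \tag{1}$$
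Whatever the inner sampler returns,
$$\operatorname{tr}S_k\le2r_k^2,\qquad S_k\succeq (r_k^2/d)\,I. \tag{2}$$
Then move the state and update the posterior parameters:
$$y_{k+1}\sim\mathcal N(y_k,hS_k), \tag{3}$$
$$\Lambda_{k+1}=\Lambda_k+hS_k^{-1},\qquad b_{k+1}=b_k+S_k^{-1}(y_{k+1}-y_k+hy_k). \tag{4}$$
After $T$ steps, draw $X$ from $q_T=\mathcal N(\Lambda_T^{-1}b_T,\Lambda_T^{-1})$. Let $\mathbb Q$ be the joint law of $(y_{0:T},u_{0:T-1},X)$.

The proposal estimates no score. The inner samples affect it only through the shape of the noise.

### 3.2 Extended target

Define $\mathbb P$ on the same variables. First draw $X\sim\pi$. Then run the same recursion, with (3) replaced by
$$y_{k+1}\sim\mathcal N\big(y_k+h(X-y_k),\,hS_k\big). \tag{5}$$
This is a reverse diffusion conditioned on its endpoint: the state is pulled towards $X$ while the noise shrinks. As in [1], the auxiliary variables have the same conditional law under the target and the proposal.

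The density ratio of (5) to (3) is $g_k(X)$, where
$$g_k(x)=\exp\!\Big((x-y_k)^\top S_k^{-1}(y_{k+1}-y_k)-\tfrac h2(x-y_k)^\top S_k^{-1}(x-y_k)\Big).$$
Put $L_k=\prod_{j<k}g_j$. By (4), $L_k(x)\propto\exp(b_k^\top x-\frac12x^\top\Lambda_kx)$ as a function of $x$.

*Observation 1.* The kernels $\nu$ cancel between the two laws. Hence
$$\frac{d\mathbb P}{d\mathbb Q}=\frac WZ,\qquad W=\frac{\tilde\pi(X)L_T(X)}{q_T(X)}, \tag{6}$$
and $W$ is computed with one evaluation of $\tilde\pi$. There is no discretization bias.

*Observation 2.* Under $\mathbb P$, the likelihood of $X$ given $(y_{0:k},u_{0:k-1})$ is proportional to $L_k$. The posterior of $X$ is therefore exactly $\pi_k:=\pi_{\Lambda_k,b_k}$, the law for which the inner sampler is called. Conditioning on $u_k$ as well does not change it.

### 3.3 CSRD: algorithm and theoretical guarantee

> **Algorithm 1: Covariance-Shaped Reverse Diffusion**
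>
> **Input:** $\tilde\pi$, the inner sampler, and $R,h,T,M,N$.
>
> 1. For each particle $i=1,\dots,N$ independently:
>    - set $y_0=0$, $\Lambda_0=0$, $b_0=0$;
>    - for $k=0,\dots,T-1$, draw $M$ inner samples and apply (1), (3) and (4);
>    - draw $X^{(i)}\sim q_T$ and compute $W^{(i)}$ by (6).
> 2. Set $\hat Z=\frac1N\sum_iW^{(i)}$.
> 3. Choose $\hat X$ among the $X^{(i)}$ with probabilities proportional to $W^{(i)}$, or uniformly if all weights vanish.
>
> **Output:** $\hat X$ and $\hat Z$.

**Theorem 1 (Informal).** *The estimate $\hat Z$ is unbiased for every inner sampler. Under Assumption 1, CSRD achieves*
$$\mathbb E\,|\hat Z/Z-1|\le\varepsilon+4\eta,\qquad \mathrm{TV}(\mathrm{Law}(\hat X),\pi)\le\varepsilon+4\eta$$
*with $(2dR/(\rho\varepsilon))^{O(C)}$ sampler calls, density evaluations and arithmetic operations.*

The formal statement and proof are in Appendix A. The factor $C$ affects the cost but not the final accuracy.

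The idea is as follows. After averaging over $X$, the target moves with drift $m_k-y_k$, where $m_k$ is the posterior mean. Omitting this drift increases the log weight by about $h\,(m_k-y_k)^\top S_k^{-1}(m_k-y_k)$ per step. With isotropic noise of the same trace, this can be of order $hd$. With the choice (1), it is of order $hC$, because any direction in which the posterior extends is also seen by a covering sampler. Meanwhile, the trace bound in (2) keeps $|X-y_k|$ of order $r_k$, however the spurious draws are placed. A total time $hT=O(\log(2dR/(\rho\varepsilon)))$ therefore suffices, and the log weight is $O(ChT)$.

## 4 Related works

**Diffusion MC samplers.** The guarantees in [2, 4, 6] contain the score or inner-sampler error as a term in the final error. High-accuracy methods such as [7] remove the discretization error but still need accurate scores. RDSMC [1] is the closest method in purpose, and we borrow its treatment of auxiliary variables. CSRD asks its inner sampler to handle anisotropic likelihoods. In exchange, it needs no inner weights and has a polynomial particle bound.

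**Boosting and counting.** The classical reduction from counting to sampling [8] uses samplers with inverse-polynomial error. Sinclair and Jerrum [9] boost crude estimates of *partition functions* to arbitrary accuracy, and recent SMC bounds [10, 11] likewise assume approximate value functions. Here only crude *samples* are available. We also work with one fixed continuous target, so we cannot call the sampler on products of many copies, or impose hash constraints as in [12].

**Reweighting biased samples.** Coverage determines the cost of importance sampling when the density ratio can be evaluated [5, 13]. Without that ratio, one can use Stein discrepancies [14] or density estimates within each mode [15], but these do not give polynomial bounds for general high-dimensional targets. Lee and Santana-Gijzen [16] obtain polynomial time from one warm start per mode. They need no inner sampler, but they assume a mixture structure, Poincaré inequalities and a mass condition on the tilted components.

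**Stochastic localization.** Normalizing a Gaussian observation process by the posterior covariance, so that it localizes exponentially fast, is Eldan's idea [17]. Its connection with diffusion samplers is developed in [18]. Ensemble covariances also shape the noise in consensus-based sampling [19]. Our contribution is that the clipped second moment of a *wrong* distribution can replace the true covariance, and that coverage then controls the exact importance weight.

## 5 Isotropic noise is not enough

One might hope to obtain Theorem 1 within a standard diffusion, through better score estimates, twisting or resampling. The next result rules this out. A *query* is either a call to $\nu_{tI,b}$, for any $(t,b)$, or an evaluation of $\tilde\pi$ and all its derivatives at a point.

**Theorem 2.** *There is $c>0$ such that, for all large $d$, there is a family of smooth positive targets on $\mathbb R^d$, each with an inner sampler, with the following properties. Every member satisfies Assumption 1 with*
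$$R=d,\qquad\rho=d^{-4},\qquad C=10,\qquad\eta=e^{-cd^{1/6}},$$
*where (b) is required for all isotropic posteriors. For every randomized algorithm making at most $e^{cd^{1/6}}$ adaptive queries:*

1. *on some member, its output has total variation distance at least $0.4$ from $\pi$;*
2. *on some member, it estimates $Z$ within a factor of 2 with probability at most $0.6$.*

The proof is in Appendix B. The targets encode a tree with a hidden bit at every node. Codes with staggered decoding thresholds force isotropic posteriors to resolve the tree one level at a time. Codes with sharp thresholds have been used before for lower bounds on parallel and diffusion sampling [20, 21]. Here coverage must hold at *every* $(t,b)$, including atypical ones. We arrange this by adding a public component of tiny mass that dominates the posterior at any query that breaks the order of the levels.

## 6 Discussion

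A sampler that covers Gaussian-likelihood posteriors up to a constant factor can be turned into an accurate sampler and an accurate estimator of $Z$ at polynomial cost. The same statement is false for isotropic posteriors. For bias correction, the shape of the noise can therefore make the difference between polynomial and stretched-exponential cost.

**Limitations and future work.** The exponent in Theorem 1 is linear in $C$, with a large constant that we have not optimized. We do not know the best dependence on $C$, and we make no claim about practical performance. CSRD does not discover modes that the inner sampler misses. Finally, Theorem 2 uses a very small but nonzero uncovered mass, and we do not claim that its exponent $1/6$ is sharp.

## Appendix A. Theoretical guarantees of CSRD

**Theorem 3.** *For every inner sampler and every $N\ge1$, Algorithm 1 satisfies $\mathbb E\hat Z=Z$. Suppose that Assumption 1 holds. For $\varepsilon\in(0,1)$, set $\delta=\varepsilon/9$ and*
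$$\ell=\Big\lceil\log\frac{18d^2R^2}{\delta\rho^2}\Big\rceil,\qquad h=\frac1{800d^2\ell^2},\qquad T=\frac\ell h,\qquad M=\Big\lceil8(d+1)\log\frac{dT}\delta\Big\rceil .$$
*Then*
$$\mathbb P\big(W>e^{167C\ell}Z\big)\le4\delta+2\eta. \tag{7}$$
*If $N\ge e^{167C\ell}/\delta^2$, both $\mathbb E|\hat Z/Z-1|$ and $\mathrm{TV}(\mathrm{Law}(\hat X),\pi)$ are at most $\varepsilon+4\eta$. Each particle uses $TM$ sampler calls and one evaluation of $\tilde\pi$.*

We use the following form of the matrix Chernoff bound [22]. If $Y_1,\dots,Y_M$ are independent symmetric $d\times d$ matrices with $0\preceq Y_m\preceq BI$ and $\mathbb EY_m=I$, then $\frac1M\sum_mY_m\succeq\frac12I$ except with probability $de^{-M/(8B)}$.

**Proof of Theorem 3.** By (6), $\mathbb E_{\mathbb Q}[Wf(X)]=Z\pi(f)$ for bounded $f$. This gives unbiasedness. Steps 1–5 prove (7), and Step 6 deduces the error bounds.

Write $\mathbb P_G=\mathbb P(\,\cdot\mid X\in G)$, with expectation $\mathbb E_G$. Let $\mathcal F_k$ be generated by $(y_{0:k},u_{0:k-1})$, and let $\mathcal F_k^+$ also include $u_k$. By Observation 2, the conditional law of $X$ under $\mathbb P_G$, given either σ-field, is $\pi_k^G=\pi_k(\,\cdot\mid G)$. Define
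$$z_k(x)=\frac{|x-y_k|^2}{r_k^2},\qquad U_k=\int e^{z_k/10}\,d\pi_k^G\ge1,\qquad m_k=\int x\,\pi_k^G(dx).$$
Note that $\ell\ge\max(3,\log(1/\delta))$ and $h\le1/5$.

**Step 1: the state tracks $X$.** Given $X$ and $\mathcal F_k^+$, the vector $(y_{k+1}-X)/r_{k+1}$ has a law $\mathcal N(a,\Gamma)$. By (5) and (2),
$$|a|^2=(1-h)z_k(X),\qquad\operatorname{tr}\Gamma\le\frac{2h}{1-h}\le\frac{5h}2 .$$
So both the determinant and the smallest eigenvalue of $I-\Gamma/5$ are at least $1-h/2$. A Gaussian integral gives
$$\mathbb E_G\big[e^{z_{k+1}(X)/10}\mid X,\mathcal F_k^+\big]=\frac{\exp\big(a^\top(I-\Gamma/5)^{-1}a/10\big)}{\det(I-\Gamma/5)^{1/2}}\le e^{h/3}\,e^{(1-h/2)z_k(X)/10},$$
where we used $1-h\le(1-h/2)^2$. By Jensen's inequality,
$$\mathbb E_G[U_{k+1}\mid\mathcal F_k]\le e^{h/3}U_k^{1-h/2}.$$
Hence $U_k\exp\big(\frac h2\sum_{j<k}\log U_j-\frac{hk}3\big)$ is a nonnegative supermartingale. Its initial value is at most $e^{1/10}$. By the maximal inequality, with $\mathbb P_G$-probability at least $1-\delta$, all $k\le T$ satisfy
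$$\log U_k+\frac h2\sum_{j<k}\log U_j\le\frac1{10}+\frac\ell3+\log\frac1\delta\le2\ell .$$
In that case,
$$\max_{k\le T}\log U_k\le2\ell,\qquad h\sum_{k<T}\log U_k\le4\ell. \tag{8}$$

**Step 2: the posterior stays on $G$.** Let $\tau$ be the first $k$ with $\pi_k(G)<1/2$. Then
$$\mathbb P(\tau\le T,\,X\in G)=\mathbb E_{\mathbb P}[\mathbf 1_{\tau\le T}\,\pi_\tau(G)]\le\mathbb E_{\mathbb P}[\mathbf 1_{\tau\le T}\,\pi_\tau(G^c)]\le\mathbb P(X\notin G)\le\eta .$$
When $\tau>T$, coverage gives
$$\pi_k(G)\ge\tfrac12\quad\text{and}\quad\pi_k^G\le2C\,\nu_{\Lambda_k,b_k}\qquad\text{for all }k\le T. \tag{9}$$

**Step 3: the drift is small relative to the noise.** Let $\bar S_k=\mathbb E_G[S_k\mid\mathcal F_k]$. Since $|v_k|\le r_k$ and $\bar S_k\succeq(r_k^2/d)I$,
$$v_kv_k^\top+(r_k^2/d)I\preceq(d+1)\bar S_k .$$
Conjugate by $\bar S_k^{-1/2}$ and apply the matrix Chernoff bound conditionally on $\mathcal F_k$. By a union bound, with $\mathbb P_G$-probability at least $1-\delta$,
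$$S_k\succeq\bar S_k/2\qquad\text{for all }k<T. \tag{10}$$

Suppose that (9) and (10) hold. We have $x-y_k=v_k(x)\max(1,\sqrt{z_k(x)})$, and $\int z_k\,d\pi_k^G\le10\log U_k$ by Jensen's inequality. For any vector $a$, Cauchy–Schwarz gives
$$\big(a^\top(m_k-y_k)\big)^2\le\int(a^\top v_k)^2\,d\pi_k^G\int(1+z_k)\,d\pi_k^G\le4C\,(a^\top S_ka)(1+10\log U_k).$$
Taking $a=S_k^{-1}(m_k-y_k)$ yields
$$(m_k-y_k)^\top S_k^{-1}(m_k-y_k)\le4C(1+10\log U_k). \tag{11}$$

**Step 4: the likelihood ratio of the path.** Let $D_k=\int L_k\,d\pi(\cdot\mid G)$, so that $D_0=1$. The ratio $D_{k+1}/D_k=\int g_k\,d\pi_k^G$ is the density of $y_{k+1}$ given $\mathcal F_k^+$ under $\mathbb P_G$, relative to $\mathcal N(y_k,hS_k)$. Integrating its square against that Gaussian gives
$$\theta_k:=\mathbb E_G\Big[\frac{D_{k+1}}{D_k}\,\Big|\,\mathcal F_k^+\Big]=\iint e^{s(x,x')}\,\pi_k^G(dx)\,\pi_k^G(dx'),$$
where $s(x,x')=h(x-y_k)^\top S_k^{-1}(x'-y_k)$. By (2),
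$$|s(x,x')|\le hd\sqrt{z_k(x)z_k(x')}\le hd\,\big(z_k(x)+z_k(x')\big)/2 .$$
The inequality $e^s\le1+s+\frac12s^2e^{|s|}$ now gives
$$\theta_k\le1+h\,(m_k-y_k)^\top S_k^{-1}(m_k-y_k)+\frac{(hd)^2}2\Big(\int z_k\,e^{hdz_k/2}\,d\pi_k^G\Big)^2 .$$

To bound the last integral, use $z\le(40\ell/e)\,e^{z/(40\ell)}$ and $hd/2\le1/(40\ell)$. By Jensen's inequality and (8), it is at most
$$\frac{40\ell}e\int e^{z_k/(20\ell)}\,d\pi_k^G\le\frac{40\ell}e\,U_k^{1/(2\ell)}\le40\ell .$$
The last term in the bound on $\theta_k$ is therefore at most $800h^2d^2\ell^2=h$. Together with (8) and (11), this gives
$$\sum_{k<T}\log\theta_k\le4C(\ell+40\ell)+\ell\le165C\ell .$$

The variable $D_T/\prod_k\theta_k$ has mean one under $\mathbb P_G$. So, with probability at least $1-\delta$,
$$D_T\le\delta^{-1}\prod_{k<T}\theta_k. \tag{12}$$
When (8), (9), (10) and (12) all hold, $D_T\le e^{166C\ell}$.

**Step 5: the final draw.** Under $\mathbb P_G$, equations (4) and (5) give
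$$b_T=\Lambda_TX+\sum_{k<T}\sqrt h\,S_k^{-1/2}\xi_k,$$
where $\xi_k$ is the standard Gaussian innovation of step $k$. Put
$$\gamma=\frac h2\sum_{k<T}r_k^{-2}=\frac{1-h}{2R^2}\big((1-h)^{-T}-1\big)\ge\frac{e^\ell}{3R^2}.$$
By (2), $\Lambda_T\succeq\gamma I$ and $h\sum_k\operatorname{tr}S_k^{-1}\le2d^2\gamma$. Martingale increments are orthogonal, so $\mathbb E_G|b_T-\Lambda_TX|^2\le2d^2\gamma$. It follows that
$$\mathbb E_G\int|x-X|^2q_T(x)\,dx\le\frac{2d^2}\gamma+\frac d\gamma\le\frac{3d^2}\gamma .$$
Two applications of Markov's inequality show that
$$q_T\big(B(X,\rho)\big)\ge\tfrac12, \tag{13}$$
except with $\mathbb P_G$-probability at most $6d^2/(\gamma\rho^2)\le\delta$.

If $X\in G$ and (13) holds, then $\int\tilde\pi q_T\ge\tilde\pi(X)/8$ by Assumption 1(a). If (9) holds, then
$$\int\tilde\pi L_T=\frac{Z\,\pi(G)\,D_T}{\pi_T(G)}\le2ZD_T .$$
Since $q_T=L_T/\int L_T$, on all the events above we obtain
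$$W=\tilde\pi(X)\,\frac{\int\tilde\pi L_T}{\int\tilde\pi q_T}\le16ZD_T\le e^{167C\ell}Z .$$
We excluded probability at most $\eta$ for $X\notin G$, at most $\eta$ in Step 2, and at most $\delta$ for each of (8), (10), (12) and (13). This proves (7).

**Step 6: from weights to samples.** We use the truncation argument of [5]. Let $B=e^{167C\ell}$, and split $W/Z$ according to whether it exceeds $B$. Under $\mathbb Q$, the bounded part has second moment at most $B$. The other part has mean $\mathbb P(W/Z>B)$. Therefore
$$\mathbb E|\hat Z/Z-1|\le\sqrt{B/N}+2(4\delta+2\eta)\le\varepsilon+4\eta .$$

Let $\hat\pi$ be the law of $\hat X$ given the particles. By (6), $\mathbb E[(\hat Z/Z)\hat\pi(A)]=\pi(A)$ for every Borel set $A$. Hence
$$|\mathbb E\hat\pi(A)-\pi(A)|=\big|\mathbb E[(1-\hat Z/Z)\hat\pi(A)]\big|\le\varepsilon+4\eta .\qquad\blacksquare$$

**Imperfect local mixing.** Suppose that each call is only within total variation $\zeta$ of a kernel satisfying Assumption 1(b). A coupling shows that $\mathbb P$ changes by at most $TM\zeta$, while (6) remains exact. The two error bounds then increase by at most $2TM\zeta$. This term depends on neither $N$ nor $C$.

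## Appendix B. Proof of Theorem 2

For a measure $m$, write $m[b,t]=\int\exp(b^\top w-t|w|^2/2)\,m(dw)$.

### B.1 Codes with a sharp threshold

**Lemma 1.** *Let $0<s<1/21$, $\lambda\ge1$ and $H\ge\lambda/s^2$. Let $\mu$ be uniform on a set $\mathcal C\subset\mathbb R^n$ of $e^H$ unit vectors whose pairwise inner products are at most $s$. For independent $w,w'\sim\mu$, let $\kappa$ be the equal mixture of the laws of*
$$w,\qquad0,\qquad(1+s)w,\qquad(1-s)w,\qquad w+w'.$$
*Suppose that $t\ge0$ and $5\kappa[b,t]\le e^\lambda\mu[b,t]$. Let $p(w)\propto e^{b^\top w}$ on $\mathcal C$.*

1. *If $t\le2H(1-4s)$, then $\max p\le e^{-\lambda}$.*
2. *If $t\ge2H(1+7s)$, then $\max p\ge1-e^{-\lambda}$.*

**Proof.** Write $a_w=b^\top w$, so that $\mu[b,t]=e^{-H-t/2}\sum_we^{a_w}$. Each of the five laws $m$ satisfies $m[b,t]\le e^\lambda\mu[b,t]$. Also, $2\lambda+2\lambda/s\le3sH$.

*Part 1.* Suppose that $p(w)>e^{-\lambda}$ for some $w$. Then $\mu[b,t]\le e^{\lambda+a_w-H-t/2}$. The atom at $0$ and the atom at $(1+s)w$ give, respectively,
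$$a_w\ge H+t/2-2\lambda,\qquad a_w\le(1+s/2)t+2\lambda/s .$$
Thus $(1+s)t\ge2H(1-3s)$, which implies $t>2H(1-4s)$.

*Part 2.* Put $\bar a=(1-s/2)t-2\lambda/s$. The law of $(1-s)w$ gives
$$\sum_{a_w\le\bar a}e^{a_w}\le e^{s\bar a}\sum_we^{(1-s)a_w}\le e^{s\bar a+\lambda-(s-s^2/2)t}\sum_we^{a_w}=e^{-\lambda}\sum_we^{a_w}.$$
It suffices to show that at most one word has $a_w>\bar a$. If two words do, one of them, $w'$, has $p(w')\le1/2$. Sum over the atoms $w+w'$ with $w\ne w'$, using $|w+w'|^2\le2+2s$. This gives
$$\tfrac12\,e^{\bar a-H-(1/2+s)t}\,\mu[b,t]\le e^\lambda\mu[b,t].$$
Thus $(1-3s)t\le2H(1+3s)$, which implies $t<2H(1+7s)$. ∎

**Lemma 2.** *Let $\mathcal C\subset\mathbb R^n$ be finite and nonempty, and put $D=(n+1)\log(|\mathcal C|+1)$. There is a coloring $\mathrm{col}:\mathcal C\to\{0,1\}$ such that every law $p(w)\propto e^{b^\top w}$ satisfies*
$$|p(\mathrm{col}=0)-\tfrac12|\le\sqrt{D\max p}.$$

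**Proof.** By Sauer's lemma, halfspaces cut out at most $e^D$ subsets of $\mathcal C$. Color the words independently and uniformly. By Hoeffding's inequality, the fraction of color 0 in a nonempty set $S$ differs from $1/2$ by more than $\sqrt{D/|S|}$ with probability at most $2e^{-2D}$. So some coloring satisfies this bound for all halfspace sets.

The law $p$ is a mixture $\sum_Sc_S\,\mathrm{Unif}(S)$ over its nested superlevel sets, which are halfspace sets. Its largest atom is $\sum_Sc_S/|S|$. The claim follows from Jensen's inequality. ∎

### B.2 The targets

Let $K=\lfloor c_0d^{1/6}\rfloor$ for a small constant $c_0$. All asymptotics are as $d\to\infty$. Set
$$\alpha=2^{-K},\qquad e^{-\lambda}=\alpha^{10},\qquad s=\frac1{28K},\qquad\Delta=784K\lambda,\qquad H_i=(K+i)\Delta\quad(1\le i\le K).$$
Then $e^{H_i}$ is an integer and $H_i\ge\lambda/s^2$. Let $t_0=0$, $t_K=\infty$, and $t_i=(2K+2i+1)\Delta$ for $1\le i<K$. These thresholds satisfy
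$$2H_i(1+7s)\le t_i\le2H_{i+1}(1-4s)\qquad(1\le i<K). \tag{14}$$

Two independent uniform unit vectors in $\mathbb R^n$ have inner product above $s$ with probability at most $e^{-ns^2/2}$. By a union bound, codes $\mathcal C_i$ of size $e^{H_i}$ as in Lemma 1 exist for $n=\lceil4H_K/s^2\rceil=O(K^5)$. Choose $c_0$ so that $nK\le d$.

Let $\mu_i,\kappa_i$ be the measures of Lemma 1, and color each code by Lemma 2. Since $D$ is polynomial in $K$, every law $p(w)\propto e^{b^\top w}$ on a code satisfies
$$\max p\le\alpha^{10}\quad\Longrightarrow\quad\text{each color has probability in }\big[\tfrac{1-\alpha}2,\tfrac{1+\alpha}2\big]. \tag{15}$$
The codes and colors are public.

**The tree.** A node of depth $j$ is a sequence $(w_1,\dots,w_j)$ with $w_i\in\mathcal C_i$. Leaves have depth $K$. We view them as points of $\mathbb R^d$, padded with zeros. Distinct leaves are more than distance 1 apart.

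Independently, give each internal node $v$ a uniform hidden bit $\beta(v)$, and *mark* each non-root node with probability $\alpha^3$. We use the following terms.

- The step from $v$ to a child is *correct* if the new word has color $\beta(v)$.
- A leaf is *genuine* if all $K$ steps leading to it are correct.
- A node is *live* if it is the root, is marked, or is reached by a correct step from a live node.

Let $\mu=\bigotimes_i\mu_i$. Let $\kappa$ be the average over $i$ of the same product with $\mu_i$ replaced by $\kappa_i$. By (15), genuine leaves have $\mu$-mass $(1+o(1))\alpha$. The other live leaves have expected mass at most $K\alpha^3$, and hence mass at most $\alpha^2$ with probability $1-o(1)$. Our family consists of the instances for which this last bound holds.

**The density.** Let $\phi$ be the density of $\mathcal N(0,d^{-2}I)$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to 1 on $B(0,1/4)$, and zero outside $B(0,1/2)$. With $\omega(w)=8^{\mathrm{col}(w_1)}$, define
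$$\tilde\pi(x)=\sum_w\mu(w)\,\omega(w)\,\phi(x-w)\big(1-\mathbf 1_{\{w\text{ not live}\}}\,\chi(x-w)\big)+\alpha^2(\kappa*\phi)(x).$$
An evaluation of $\tilde\pi$ and its derivatives reveals at most whether one leaf is live.

Write $\tilde\pi=f_0+f_1$, where $f_0$ collects the terms of the genuine leaves. The mass of $\phi$ outside $B(0,1/4)$ is at most $\alpha^2$, so $\int f_1\le17\alpha^2$. Hence
$$Z=(1+o(1))\,\alpha\,8^{\beta(\mathrm{root})}. \tag{16}$$

Let $G$ be the set of points within $1/4$ of a genuine leaf at which $f_1\le f_0$. Then $G\subset B(0,d)$. Since $\int_{\{f_1>f_0\}}\tilde\pi\le2\int f_1$, we have $\pi(G^c)=O(\alpha)$.

The function $f_0$ is a Gaussian mixture with $|\nabla\log f_0|\le3d^3$ on $B(0,2d)$. For $x\in G$ and $|x'-x|\le d^{-4}$, this gives
$$\tilde\pi(x)\le2f_0(x)\le4f_0(x')\le4\tilde\pi(x').$$
So Assumption 1(a) holds.

### B.3 The inner sampler

Fix a query $(t,b)$ and put $(t',b')=(t,b)/(1+t/d^2)$. Tilting the component $\phi(\cdot-w)$ gives a public Gaussian law $\mathcal N_w$, with a weight proportional to $\exp(b'^\top w-t'|w|^2/2)$. Let $p=\bigotimes_ip_i$, where $p_i(w_i)\propto e^{b_i'^\top w_i}$ and $b_i'$ is block $i$ of $b'$. Define
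$$\Theta=\frac{\kappa[b',t']}{\mu[b',t']}=\frac1K\sum_{i=1}^K\frac{\kappa_i[b_i',t']}{\mu_i[b_i',t']}\ge\frac15 .$$

The part of the posterior that comes from $f_0$ is $\sum_w\sigma(w)\mathcal N_w$. Here $\sigma$ has mass at most one, is supported on the genuine leaves, and is proportional to $p$ there. We have
$$\sigma\le\frac{8p}{\alpha^2\Theta},\qquad\pi_{tI,b}(\,\cdot\cap G)\le2\sum_w\sigma(w)\,\mathcal N_w. \tag{17}$$
The first bound follows from $\tilde\pi\ge\alpha^2\kappa*\phi$, and the second from $\tilde\pi\le2f_0$ on $G$.

We now define a law $\nu^0$ on leaves and a remainder $\sigma'$ of mass at most $\alpha$, such that
$$\sigma\le(4+o(1))\,\nu^0+\sigma'. \tag{18}$$

**Case $\Theta>\alpha^{-4}$.** Let $\nu^0$ be concentrated on a fixed public leaf, and take $\sigma'=\sigma$. By (17), its mass is at most $8\alpha^2$.

**Case $\Theta\le\alpha^{-4}$.** Since $5K\alpha^{-4}\le e^\lambda$, Lemma 1 applies to every block. Choose $j$ with $t_{j-1}\le t'<t_j$. By (14), each $p_i$ with $i<j$ has an atom of mass at least $1-\alpha^{10}$. These atoms form a node $v$ of depth $j-1$. Each $p_i$ with $i>j$ has $\max p_i\le\alpha^{10}$.

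To sample $\nu^0$, draw two independent uniform colors $e,e'$ and extend $v$ as follows.

1. Draw $w_j$ from $p_j$ conditioned on color $e$. If $j=K$, stop.
2. Draw $w_{j+1}$ from $p_{j+1}$ conditioned on color $e'$ and on the resulting node being live. If there is no such word, return the fixed leaf.
3. For $i>j+1$, draw $w_i$ from $p_i$ conditioned on the step being correct.

Let $\sigma'$ be the restriction of $\sigma$ to leaves not below $v$. By (17), its mass is at most $40K\alpha^8$.

If there are no genuine leaves below $v$, then (18) is immediate. Otherwise, $\nu^0$ returns a genuine leaf with probability at least $1/4$, because the liveness condition is vacuous when both colors are correct. By (15), the ratio $\nu^0/p$ varies over these leaves by a factor of at most $\big(\frac{1+\alpha}{1-\alpha}\big)^K=1+o(1)$. Since $\sigma$ is proportional to $p$ and has mass at most one, (18) follows.

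The inner sampler draws a leaf $w$ from $(1-|\sigma'|)\nu^0+\sigma'$, where $|\sigma'|$ is the total mass of $\sigma'$, and returns a draw from $\mathcal N_w$. This leaf law dominates $\sigma/5$. By (17), Assumption 1(b) holds for all isotropic posteriors with $C=10$.

### B.4 The root bit stays hidden

Draw the bits and marks at random, and consider an algorithm making $q\le\alpha^{-1/2}$ queries. We may give it the sampled leaf at each sampler call, and the live status of the relevant leaf at each evaluation. Replacing the leaf law by $\nu^0$ changes the experiment with probability at most $q\alpha$. We make two further changes.

**Experiment A.** No nodes are marked initially. Step 2 of the sampler omits the liveness condition and marks the node that it produces. We call this node *planted*.

We couple this with the $\nu^0$ experiment by revealing the real marks only when they are needed. An evaluation examines the marks on the path to its leaf. A sampler call that reaches step 2 examines the marks on the path to the parent $(w_1,\dots,w_j)$.

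If that parent is live and $e'$ is correct, the liveness condition is vacuous, and we make the same draw in both experiments.

Otherwise, step 2 must find a marked child. Implement it by rejection, drawing independent candidates from $p_{j+1}$ conditioned on color $e'$. Attach to each candidate an independent coin with success probability $\alpha^3$, and use that coin as its mark if the node has not yet been examined. Experiment A takes the first candidate whose coin succeeds. This candidate has exactly the law that Experiment A requires.

Consider three bad events.

- A node first examined as part of a path is marked. This has probability at most $qK\alpha^3$.
- In some call, the first $\alpha^{-4}$ coins all fail. This has probability at most $q\alpha$.
- Before either of these happens, a candidate has already been examined. Candidates have atoms of size at most $3\alpha^{10}$, so this has probability at most $(q\alpha^{-4})(2q\alpha^{-4})(3\alpha^{10})\le6\alpha$.

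Outside these events, every real mark on an examined path is planted, and every planted node is live in the real instance. The two experiments then give the same answers.

**Experiment B.** This is Experiment A, except that an evaluation reports a leaf as live only if its path contains a planted node after which all steps are correct.

The two experiments differ only when the algorithm evaluates a genuine leaf whose path contains no planted node. Experiment B reads hidden bits only at or below planted nodes. So none of the $K$ bits on such a path has been read, and the leaf is genuine with conditional probability $2^{-K}$. The experiments therefore agree except with probability $q\alpha$.

**Conclusion.** Experiment B never reads $\beta(\mathrm{root})$. Thus, with probability $1-o(1)$, the real output equals a variable that is independent of this uniform bit.

For $e\in\{0,1\}$, let $A_e$ be the set of points within $1/4$ of a leaf whose first word has color $e$. These sets are disjoint, and $\pi(A_{\beta(\mathrm{root})})=1-o(1)$. The algorithm's output lies in $A_{\beta(\mathrm{root})}$ with probability at most $1/2+o(1)$.

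Similarly, by (16), an estimate within a factor of 2 of $Z$ determines $\beta(\mathrm{root})$. Such an estimate is therefore produced with probability at most $1/2+o(1)$.

The random instance belongs to our family with probability $1-o(1)$, so each of these two bounds holds for some member. Since $\alpha^{-1/2}=2^{K/2}$, $\pi(G^c)=O(2^{-K})$ and $K=\Theta(d^{1/6})$, Theorem 2 follows. ∎
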